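# Stationary Policies That Keep Time: Nonlinear Feedback in Finite-Horizon LQ Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary policy sees the state but not the time. Chen and Hu showed that in linear-quadratic (LQ) control with horizon $H$, a stationary linear policy loses $O(H^{-1})$ in average cost. We ask whether a stationary nonlinear policy can do better. It can, by storing a clock in the state, and we determine for how long. For Gaussian noise with covariance $W_0+\sigma^2I$, the critical horizon is $(\sigma^2\log(1/\sigma))^{-\kappa/(\kappa+2)}$, where $\kappa$ is the largest codimension of a controlled-invariant subspace containing the range of $W_0$. Well below this horizon, stationary policies remove asymptotically all of the loss. Well above it, they remove none. For fixed nondegenerate noise and a Gaussian initial state, the best linear policy is in general still not the best stationary policy. Its excess cost is asymptotic to an explicit multiple of $H^{-4}$, and the exponent changes once the initial variance exceeds twice the stationary variance in some direction.

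## 1 Introduction

Linear feedback is optimal for the linear-quadratic regulator (LQR) over both finite and infinite horizons [2]. Over a finite horizon the optimal gain depends on time, which has motivated the study of constant and piecewise-constant gains [10]. Chen and Hu [3] proved that a single gain comes within $O(H^{-1})$ of the optimal time-average cost, and that policy gradient finds such a gain.

Their policy class imposes two restrictions, stationarity and linearity. The second is harmless by itself, but the dynamic programming proof of this fails once the first is imposed. A controller that does not know the time may find it useful to move the state so that the state reveals the time.

This leads to the question studied here: *how much of the loss of stationary linear policies can be recovered by stationary nonlinear policies?*

Using the environment as a clock is not a new idea. Pardo et al. [13] observed that an agent unaware of a time limit faces a partially observed problem. Deverett et al. [4] found experimentally that feedforward agents learn to time intervals through their own movements, and Robu et al. [15] studied small Markov chains as clocks. In LQ control, signalling through the state goes back to Witsenhausen [17], and the quantization in our construction follows [12, 6]. Memoryless control through a chain of noisy stages is analyzed in [11, 14]. Those control problems allow a different law at each stage, and their difficulty comes from noisy observations. Here the state is observed exactly and one law serves all stages. We know of no earlier analysis of the optimal cost over all stationary policies in finite-horizon LQR.

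We obtain two results. The first is a critical horizon, sharp up to constant factors, including its logarithmic term. Its exponent is set by the minimal dynamic covers of geometric control theory [18, 5, 1]. Below the critical horizon, an explicit stationary policy nearly attains the time-varying optimum. Above it, no Borel stationary policy improves on the average-cost optimal gain at order $H^{-1}$.

The second result concerns nondegenerate noise, as in the learning guarantees of [3]. There we compute the advantage of nonlinear over linear stationary policies. It is positive in general, but it is of order $H^{-4}$ when the initial state is not too dispersed.

**Organization.** Section 2 states the model. Section 3 develops a cost identity and the required linear algebra. Section 4 establishes the critical horizon, Section 5 treats nondegenerate noise, and Section 6 concludes. One technical lemma is proved in Appendix A.

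**Notation.** We use the Euclidean and spectral norms, and $\|x\|_M^2:=x^\top Mx$. The relation $a\lesssim b$ means that $a$ is at most a constant times $b$. Constants, including $c>0$ and $\theta\in(0,1)$, may change between lines. They depend on the problem data, but not on $H$ or the policy. In Sections 3 and 4 they do not depend on $\sigma$. Unspecified sums over $h$ run from $0$ to $H-1$.

## 2 Problem set-up

For $H\ge2$, consider

$$x_{h+1}=Ax_h+Bu_h+w_h,\qquad J_H:=\frac1H\,\mathbb E\sum_h\big(\|x_h\|_Q^2+\|u_h\|_R^2\big),$$

with $x_h\in\mathbb R^d$ and $u_h\in\mathbb R^k$.

**Assumption 2.1.** *The pair $(A,B)$ is stabilizable, and $Q,R\succ0$. The noises are i.i.d. $N(0,W)$ with $W=W_0+\sigma^2I$, where $W_0\succeq0$ and $0\le\sigma\le1$. The initial state is independent of the noises and has a fixed law with $\mathbb E\|x_0\|^4<\infty$.*

**Assumption 2.2.** *The pair $(A,[B\ \ W_0])$ is controllable.*

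Both assumptions hold throughout. The second is satisfied if $(A,B)$ is controllable or if $W_0\succ0$. It excludes modes that decay autonomously and could reveal the time for free.

A *stationary policy* is a Borel map $\pi$, applied as $u_h=\pi(x_h)$. It may depend on $H$ and on the model. Let $C_H^\star$, $C_H^{\rm st}$ and $C_H^{\rm lin}$ be the infima of $J_H$ over adapted controls, stationary policies and stationary linear policies, respectively. Write $C_H(K)$ for the cost of $u_h=-Kx_h$.

Let $P^\star$ be the stabilizing solution of the algebraic Riccati equation, and set

$$S:=R+B^\top P^\star B,\qquad K^\star:=S^{-1}B^\top P^\star A,\qquad F:=A-BK^\star.$$

Then $C_H^\star\le C_H^{\rm st}\le C_H^{\rm lin}\le C_H(K^\star)$. Let $P_h^\star$ solve the Riccati difference equation with $P_H^\star=0$, and set $S_h^\star:=R+B^\top P_{h+1}^\star B$ and $K_h^\star:=(S_h^\star)^{-1}B^\top P^\star_{h+1}A$. The following facts are classical [2, 7].

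**Lemma 2.1.** *We have $\|K_h^\star-K^\star\|+\|S_h^\star-S\|\lesssim\theta^{H-h}$. Every adapted control of finite cost satisfies*

$$H(J_H-C_H^\star)=\mathbb E\sum_h\|u_h+K_h^\star x_h\|_{S_h^\star}^2. \tag{2.1}$$

Write $\mathcal W:=\operatorname{Im}W_0$ and $\mathcal B:=\operatorname{Im}B$. We define the *clock dimension* by

$$\kappa:=d-\min\{\dim\mathcal V:\ \mathcal V\text{ a subspace},\ \mathcal W\subseteq\mathcal V,\ A\mathcal V\subseteq\mathcal V+\mathcal B\}. \tag{2.2}$$

The parameter that governs the problem is

$$\Theta:=H\,(\sigma^2H\log H)^{\kappa/2},$$

with the convention $0^0=1$.

## 3 Cost differences and the clock dimension

### 3.1 Deviations from a linear policy

Let $K$ lie in a small fixed neighborhood of $K^\star$, so that $A_K:=A-BK$ satisfies $\|A_K^j\|\lesssim\theta^j$. Let $y_h$ be the state under $K$, driven by the same initial state and noises as $x_h$. Then $\mathbb E\|y_h\|^4\lesssim1$. For an adapted control of finite cost, define

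$$v_h:=u_h+Kx_h,\qquad \xi_h:=x_h-y_h,\qquad \mathcal E:=\mathbb E\sum_h\|v_h\|^2,\qquad G_K:=H\big(C_H(K)-J_H\big).$$

Thus $G_K$ is the total saving over $K$. We have $\xi_0=0$ and $\xi_{h+1}=A_K\xi_h+Bv_h$. Set

$$\mathcal Q(v):=\sum_h\big(\|\xi_h\|_Q^2+\|v_h-K\xi_h\|_R^2\big).$$

Stability and $Q,R\succ0$ give the pathwise bounds

$$\sum_h\|\xi_h\|^2\lesssim\sum_h\|v_h\|^2\lesssim\mathcal Q(v)\lesssim\sum_h\|v_h\|^2. \tag{3.1}$$

As in [3], let $M_K:=Q+K^\top RK$, $P_K:=\sum_{j\ge0}(A_K^\top)^jM_KA_K^j$, and

$$E_K:=RK-B^\top P_KA_K,\qquad E_h:=E_K+B^\top(A_K^\top)^{H-1-h}P_KA_K^{H-h}. \tag{3.2}$$

Note that $E_{K^\star}=0$.

**Lemma 3.1.** *Every adapted control of finite cost satisfies*

$$G_K=2\sum_h\mathbb E[v_h^\top E_hy_h]-\mathbb E\,\mathcal Q(v). \tag{3.3}$$

*Proof.* Substituting $x_h=y_h+\xi_h$ and $u_h=-Ky_h+(v_h-K\xi_h)$ gives

$$-G_K=\mathbb E\,\mathcal Q(v)+2\,\mathbb E\sum_h\big(\xi_h^\top M_Ky_h-v_h^\top RKy_h\big).$$

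Insert $\xi_t=\sum_{h<t}A_K^{t-1-h}Bv_h$, and use that the conditional mean of $y_t$ at time $h$ is $A_K^{t-h}y_h$. The matrix multiplying $v_h^\top$ and $y_h$ becomes

$$B^\top\sum_{j=0}^{H-2-h}(A_K^\top)^jM_KA_K^{j+1}-RK=-E_h.\qquad\square$$

For $K=K^\star$, (3.1) and (3.3) give positive constants with

$$G_{K^\star}\le c_1\sum_h\theta^{H-h}\,\mathbb E\big[\|v_h\|\|y_h\|\big]-c_2\mathcal E\le c_3\sqrt{\mathcal E}-c_2\mathcal E. \tag{3.4}$$

We next record the loss of linear policies, uniformly in $\sigma$.

**Lemma 3.2.** *We have*

$$H\big(C_H(K^\star)-C_H^\star\big)\ge\operatorname{Tr}(K^{\star\top}RK^\star W_0),\qquad C_H(K^\star)-C_H^{\rm lin}\lesssim H^{-2}.$$

*Moreover, a stationary linear policy with $G_{K^\star}\ge0$ has $\mathcal E\lesssim1/H$, with deviations measured from $K^\star$.*

*Proof.* The first bound follows by using $K^\star$ and setting the last control to zero.

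Now take any gain $K'$, and let $n=\lceil H/2\rceil$. For $n\le h<H$, let $v_h'$ and $y_h'$ be the contributions of $w_n,\dots,w_{h-1}$ to $v_h$ and $y_h$. For every $t\in[n,H-1]$,

$$\mathbb E\|v_h'\|^2=\sum_{j<h-n}\mathbb E\|(K^\star-K')A_{K'}^jw_0\|^2\le\mathbb E\|v_t\|^2.$$

Hence $\mathbb E\|v_h'\|^2\lesssim\mathcal E/H$. Also $y_h=y_h'+F^{h-n}y_n$, and $y_h'$ is centered and independent of $v_h-v_h'$. Therefore

$$|\mathbb E[v_h^\top E_hy_h]|\lesssim\theta^{H-h}\sqrt{\mathcal E/H}+\theta^{H-n}\sqrt{\mathcal E}.$$

This bound is immediate for $h<n$. Summing gives $G_{K^\star}\le c_4\sqrt{\mathcal E/H}-c_2\mathcal E$, which proves the remaining claims. $\square$

### 3.2 Two descriptions of the clock dimension

Define

$$\mathcal S_j:=\sum_{i<j}A^i(\mathcal W+\mathcal B),\qquad\mathcal T_j:=\mathcal S_j+A^j\mathcal W.$$

By Assumption 2.2, $0=\mathcal S_0\subseteq\mathcal T_0\subseteq\mathcal S_1\subseteq\dots\subseteq\mathcal S_d=\mathbb R^d$.

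The first lemma says that the system contains shift registers of total length $\kappa$ that $W_0$ does not disturb. It is a form of the classical solution of the minimal cover problem; see [9, 5, 1]. We include a proof for completeness.

**Lemma 3.3.** *We have $\kappa=\sum_{j<d}(\dim\mathcal S_{j+1}-\dim\mathcal T_j)$. If $\kappa\ge1$, there are positive integers with $\kappa_1+\dots+\kappa_m=\kappa$ and linear functionals $z_{i,j}$, for $1\le i\le m$ and $1\le j\le\kappa_i$, such that:*

1. *each $z_{i,j}$ vanishes on $\mathcal W$;*
2. *$z_{i,j}(Ax+Bu)=z_{i,j-1}(x)$ for $j\ge2$;*
3. *the map $u\mapsto(z_{i,1}(Bu))_{i\le m}$ is onto $\mathbb R^m$.*

*Proof.* Call the sum $\kappa'$, and put $\mathcal U_j:=\{B^\top(A^\top)^je:e\perp\mathcal T_j\}$. The kernel of this map on $\mathcal T_j^\perp$ is $\mathcal S_{j+1}^\perp$, so $\dim\mathcal U_j=\dim\mathcal S_{j+1}-\dim\mathcal T_j$. Since $A\mathcal T_j\subseteq\mathcal T_{j+1}$, we have $\mathcal U_{j+1}\subseteq\mathcal U_j$.

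Choose a basis $b_1,\dots,b_m$ of $\mathcal U_0$ containing a basis of each $\mathcal U_j$. Let $\kappa_i:=\#\{j:b_i\in\mathcal U_j\}$, so that $\sum_i\kappa_i=\kappa'$. Write $b_i=B^\top(A^\top)^{\kappa_i-1}e_i$ with $e_i\perp\mathcal T_{\kappa_i-1}$. Then $z_{i,j}(x):=e_i^\top A^{\kappa_i-j}x$ satisfies 1–3.

By 2 and 3, suitable inputs give these functionals arbitrary joint values, so they are linearly independent. Their common kernel is admissible in (2.2). Thus $\kappa\ge\kappa'$.

Conversely, let $\mathcal V$ be admissible, and choose $K'$ with $A_{K'}\mathcal V\subseteq\mathcal V$. For $w\in\mathcal W$ we have $A_{K'}^jw\in\mathcal V$ and $A_{K'}^jw-A^jw\in\mathcal S_j$. Hence $(\mathcal V\cap\mathcal T_j)+\mathcal S_j=\mathcal T_j$, and

$$\dim(\mathcal V\cap\mathcal T_j)-\dim(\mathcal V\cap\mathcal S_j)=\dim\mathcal T_j-\dim\mathcal S_j.$$

Summing over $j$ gives $\dim\mathcal V\ge d-\kappa'$. $\square$

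The second lemma says that nonlinear feedback cannot concentrate the state in more than $\kappa$ directions.

**Lemma 3.4.** *Let $g_0,\dots,g_{d-1},\zeta$ be independent standard Gaussian vectors, independent of a sigma-field $\mathcal G$. Let $Z$ be $\mathcal G$-measurable, and let $U_j$ be measurable with respect to the sigma-field $\mathcal G_j$ generated by $\mathcal G$ and $(g_i)_{i>j}$. Set*

$$X:=Z+\sum_{j<d}A^j\big(W_0^{1/2}g_j+BU_j\big).$$

*For $s>0$, the conditional density of $X+s\zeta$ given $\mathcal G$ is $\lesssim s^{-\kappa}$. If $\kappa=0$, this also holds for $s=0$.*

*Proof.* Let $\Pi_j$ be the orthogonal projection onto $\mathcal N_j:=\mathcal T_j\cap\mathcal S_j^\perp$. It annihilates the terms of index less than $j$. Hence $\Pi_jX$ equals $\Pi_jA^jW_0^{1/2}g_j$ plus a $\mathcal G_j$-measurable vector, and $\Pi_iX$ is $\mathcal G_j$-measurable for $i>j$.

The map $\Pi_jA^jW_0^{1/2}$ is onto $\mathcal N_j$, so $\Pi_jX$ has bounded conditional density given $\mathcal G_j$. Conditioning successively, the projection of $X$ onto $\mathcal N:=\bigoplus_j\mathcal N_j$ has bounded conditional density given $\mathcal G$. The same holds for the projection of $X+s\zeta$.

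By Lemma 3.3, $\dim\mathcal N^\perp=\kappa$. Given $\mathcal G$, $X$ and the $\mathcal N$-component of $\zeta$, the remaining component of $X+s\zeta$ is Gaussian with density at most $s^{-\kappa}$. Multiplying the two bounds proves the lemma. $\square$

## 4 The critical horizon for stationary policies

### 4.1 Subcritical case

We first construct a policy that keeps a counter in the registers of Lemma 3.3.

**Theorem 4.1.** *Suppose $\kappa\ge1$. For every $\epsilon>0$ there is $\Theta_->0$, independent of $H$ and $\sigma$, such that*

$$\Theta\le\Theta_-\quad\Longrightarrow\quad C_H^{\rm st}\le C_H^\star+\frac\epsilon H.$$

*In particular, if $\sigma=0$, then $C_H^{\rm st}=C_H^\star$ for every $H$.*

*Proof.* Take $K=K^\star$, and fix $\eta\in(0,1/4)$. The constants below do not depend on $\eta$.

**The code.** Let $n=\lceil H^{1/\kappa}\rceil$ and $p_i=1+i\,m!\,n$ for $1\le i\le m$. These integers are pairwise coprime, because a prime dividing two of them would divide $m!\,n$.

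Let $(s_i(t))_{t\ge0}$ be a de Bruijn sequence of order $\kappa_i$ over $\{1,\dots,p_i\}$ [16]. It has period $p_i^{\kappa_i}$, and each word of length $\kappa_i$ occurs exactly once per period. Let $s_i(t)$ be a blank for $t<0$, and define

$$\mathsf c(t):=\big(s_i(t-j)\big)_{i\le m,\ 1\le j\le\kappa_i},\qquad0\le t\le H.$$

These codewords are distinct. If blanks occur, their number determines $t$. Otherwise the codeword determines $t$ modulo $\prod_ip_i^{\kappa_i}>H$.

**The policy.** Set

$$p:=p_m+1\lesssim H^{1/\kappa},\qquad a:=\frac1p\sqrt{\frac\eta H},\qquad\rho:=\eta^{-1/4},\qquad\Delta_t:=K^\star-K_t^\star.$$

For an offset $\omega$ and a symbol $s\in\{0,\dots,p-1\}$, let $\mathbb L_s:=\omega+a(s+p\mathbb Z)$. A real number *reads as* $s$ if it lies within $\eta a$ of $\mathbb L_s$. It reads as a blank if there is no such $s$. At state $x$, the policy reads the numbers $z_{i,j}(x)$ and acts as follows.

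- If the reading is $\mathsf c(t)$ with $t<H$, the nominal control is $-K^\star x+\Delta_tx\,\mathbf 1\{\|x\|\le\rho\}$, and the target symbols are $s_i(t)$.
- Otherwise the nominal control is $-K^\star x$, and every target symbol is $0$.

It then adds a correction that places each $z_{i,1}(Ax+Bu)$ on the lattice of its target symbol. By property 3, rounding gives a Borel correction of norm $\lesssim pa=\sqrt{\eta/H}$.

**Reliability.** Let $\Omega_0$ be the event that every $z_{i,j}(x_0)$ is farther than $2\eta a$ from $\omega+a\mathbb Z$. Averaging over $\omega\in[0,a)$, we can fix $\omega$ with $\mathbb P(\Omega_0^c)\le4\kappa\eta$.

Let $\Omega_1$ be the event that $|z_{i,j}(w_h)|\le\eta a/\kappa$ for all $i,j$ and all $h<H$. By property 1, these Gaussian variables have variance $\lesssim\sigma^2$. Thus $\Omega_1$ has probability one if $\sigma=0$. Otherwise $(\eta a/\sigma)^2\gtrsim\eta^3\Theta^{-2/\kappa}\log H$, so

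$$\mathbb P(\Omega_1^c)\le2\kappa H^{1-c\eta^3\Theta^{-2/\kappa}}\le\eta/H$$

once $\Theta$ is small enough in terms of $\eta$.

On $\Omega_1$, each register entry accumulates an error of at most $\eta a$ before it is shifted out. So every written symbol is read correctly. On $\Omega:=\Omega_0\cap\Omega_1$, the unwritten entries read as blanks, and by induction the reading at time $h$ is $\mathsf c(h)$.

On $\Omega_1$ alone, all entries have been written by time $\kappa$. From then on, a reading $\mathsf c(t)$ with $t<H$ is followed by $\mathsf c(t+1)$. Any other reading is followed only by readings that contain $0$, and these are not codewords. Thus each codeword is read at most $\kappa+1$ times.

**Cost.** Since $\|\Delta_t\|\lesssim\theta^{H-t}$, we have $\sum_h\|v_h\|^2\lesssim\rho^2$ on $\Omega_1$. The bound $\sum_h\|v_h\|^2\lesssim H\rho^2$ always holds. Using (3.1), $\mathbb P(\Omega^c)\lesssim\eta$ and the fourth moment of $y_h$, we get

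$$\mathbb E\Big[\mathbf 1_{\Omega^c}\sum_h\|v_h-\Delta_hx_h\|^2\Big]\lesssim\rho^2\eta+\sqrt\eta.$$

On $\Omega$ we have $\|v_h\|\lesssim1+\theta^{H-h}(\|y_h\|+\|\xi_h\|)$. With $Y:=1+\sum_h\theta^{H-h}\|y_h\|$, this gives

$$\|\xi_t\|\lesssim Y+\sum_{h<t}\theta^{H-h}\|\xi_h\|.$$

The discrete Gronwall inequality yields $\|\xi_t\|\lesssim Y$, so $\mathbb E[\mathbf 1_\Omega\|x_t\|^4]\lesssim1$. Consequently,

$$\mathbb E\Big[\mathbf 1_\Omega\sum_h\|v_h-\Delta_hx_h\|^2\Big]\lesssim\eta+\sum_h\theta^{H-h}\,\mathbb E\big[\mathbf 1_\Omega\|x_h\|^2\mathbf 1\{\|x_h\|>\rho\}\big]\lesssim\eta+\rho^{-2}.$$

Since $u_h+K_h^\star x_h=v_h-\Delta_hx_h$, (2.1) gives $H(J_H-C_H^\star)\lesssim\sqrt\eta$. Taking $\eta$ small proves the theorem. $\square$

### 4.2 Supercritical case

We now show that, up to a constant factor, no stationary policy keeps time for longer.

**Theorem 4.2.** *For every $\epsilon>0$ there is $\Theta_+<\infty$, independent of $H$ and $\sigma$, such that*

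$$\Theta\ge\Theta_+\quad\Longrightarrow\quad C_H^{\rm st}\ge C_H(K^\star)-\frac\epsilon H.$$

*Proof.* Take $K=K^\star$, and suppose a stationary policy $\pi$ has $G_{K^\star}\ge\epsilon$. We show that $\Theta\lesssim1$, with constants now depending on $\epsilon$. Since $\sigma\le1$, we may assume that $H$ is large. We may also assume that $\sigma>0$ or $\kappa=0$.

**Step 1: a saving requires a timer.** By (3.4), $\mathcal E\lesssim1$, and there is $T<H$ with $H-T\lesssim1$ and $\mathbb E[\|v_T\|\|y_T\|]\gtrsim1$. Hölder's inequality gives, for any $\delta>0$,

$$\mathbb E\big[\|v_T\|\|y_T\|\big]\lesssim\delta+\mathbb P(\|v_T\|>\delta)^{1/4}.$$

Hence there are constants $\delta,\alpha>0$ such that $D:=\{x:\|\pi(x)+K^\star x\|>\delta\}$ satisfies $\mathbb P(x_T\in D)\ge2\alpha$. The expected number of visits to $D$ before time $H$ is at most $\mathcal E/\delta^2$. Fix a constant integer $N$ such that more than $N$ visits occur with probability at most $\alpha$.

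The closed loop is a time-homogeneous Markov chain. For $0\le t\le T$, define

$$\phi_t(x):=\mathbb P_x\big(x_{T-t}\in D,\ \#\{0\le h\le T-t:x_h\in D\}\le N\big).$$

Every path belongs to at most $N$ of these events, so

$$\sum_{t=0}^T\phi_t(x)\le N\qquad\text{for all }x. \tag{4.1}$$

By the Markov property, $M_t:=\phi_t(x_t)$ is a submartingale with values in $[0,1]$, and $\mathbb EM_0\ge\alpha$. Since $\mathbb E[M_{t-1}(M_t-M_{t-1})]\ge0$, we obtain

$$\mathbb EM_t\ge\alpha,\qquad\sum_{t=1}^T\mathbb E(M_t-M_{t-1})^2\le1. \tag{4.2}$$

**Step 2: the timer tolerates one enlarged disturbance.** Write $w_h=W_0^{1/2}g_h+\sigma\zeta_h$ with independent standard Gaussian vectors. Let $b_0$ be the median of $\|\zeta_0\|$, and set

$$\ell:=\max\{H^{-1/2},\sigma\},\qquad\lambda:=\min\Big\{\frac{\sqrt{\log H}}{b_0},\frac\ell\sigma\Big\},\qquad s:=\frac{\lambda\sigma}\ell.$$

For large $H$ we have $\lambda\ge1$ and

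$$s=\min\{1,\sigma\sqrt{H\log H}/b_0\}. \tag{4.3}$$

Define $\hat x_t:=x_t+(\lambda-1)\sigma\zeta_{t-1}$. On the ball of radius $\lambda b_0$, the density of $N(0,\lambda^2I)$ is at most $e^{\lambda^2b_0^2/2}\le\sqrt H$ times that of $N(0,I)$. Integrating over $\zeta_{t-1}$ first gives

$$\mathbb E\big[(\phi_t(\hat x_t)-M_{t-1})^2\,\mathbf 1\{\|\zeta_{t-1}\|\le b_0\}\big]\le\sqrt H\,\mathbb E(M_t-M_{t-1})^2.$$

By independence, $\mathbb E[M_{t-1}\mathbf 1\{\|\zeta_{t-1}\|\le b_0\}]\ge\alpha/2$. The Cauchy–Schwarz inequality and (4.2) now give

$$\sum_{t=d}^T\mathbb E\,\phi_t(\hat x_t)\ge\frac\alpha2(T-d)-H^{3/4}\ge\frac{\alpha H}4. \tag{4.4}$$

**Step 3: a volume bound.** Split $g_h=\sqrt{1-\ell^2}\,g_h'+\ell g_h''$ with independent standard Gaussian vectors, and extend $g'$ to negative times. The process

$$\bar y_t:=\sqrt{1-\ell^2}\sum_{j\ge0}F^jW_0^{1/2}g'_{t-1-j}$$

has a marginal law $\bar\nu$ that does not depend on $t$. Since $\sigma\le\lambda\sigma\le\ell$,

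$$\mathbb E\|\hat x_t-\bar y_t\|^2\lesssim\mathbb E\|\xi_t\|^2+\ell^2+\theta^t.$$

The sum over $t\le T$ is $\lesssim1+H\ell^2\le2H\ell^2$. By Markov's inequality, a sufficiently large constant $\beta$ satisfies

$$\sum_{t=d}^T\mathbb P(\|\hat x_t-\bar y_t\|>\beta\ell)\le\frac{\alpha H}8. \tag{4.5}$$

Fix $t\ge d$. Let $\mathcal G$ be generated by $x_0$, all of $g'$, $(g_h'')_{h<t-d}$ and $(\zeta_h)_{h<t-1}$. Expanding the last $d$ steps of the dynamics gives

$$\frac{\hat x_t}\ell=Z+\sum_{j<d}A^j\Big(W_0^{1/2}g''_{t-1-j}+B\frac{u_{t-1-j}}\ell\Big)+s\zeta_{t-1},$$

where $Z$ is $\mathcal G$-measurable. The controls are causal, so Lemma 3.4 applies. The conditional density of $\hat x_t$ is therefore $\lesssim\ell^{-d}s^{-\kappa}$. Since $\bar y_t$ is $\mathcal G$-measurable,

$$\mathbb E\big[\phi_t(\hat x_t)\mathbf 1\{\|\hat x_t-\bar y_t\|\le\beta\ell\}\big]\lesssim\ell^{-d}s^{-\kappa}\int\!\!\int_{\|x-y\|\le\beta\ell}\phi_t(x)\,dx\,\bar\nu(dy).$$

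By (4.1), the sum over $t$ is $\lesssim s^{-\kappa}$. Together with (4.4) and (4.5), this gives $Hs^\kappa\lesssim1$. If $s=1$, then $H$ is bounded, and so is $\Theta$. Otherwise (4.3) gives $\Theta=b_0^\kappa Hs^\kappa\lesssim1$. $\square$

**Corollary 4.3.** *Suppose $K^\star W_0\ne0$ and $\kappa\ge1$, and let*

$$H_c:=\big(\sigma^2\log(1/\sigma)\big)^{-\kappa/(\kappa+2)}.$$

*As $H\to\infty$ and $\sigma\downarrow0$,*

$$\frac{C_H^{\rm st}-C_H^\star}{C_H^{\rm lin}-C_H^\star}\longrightarrow\begin{cases}0&\text{if }H/H_c\to0,\\1&\text{if }H/H_c\to\infty.\end{cases}$$

*If $K^\star W_0\neq0$ and $\kappa=0$, the ratio tends to $1$ as $H\to\infty$, uniformly in $\sigma$.*

*Proof.* By Lemma 3.2, the denominator is $\gtrsim1/H$ for large $H$. For $\kappa\ge1$ we have

$$\Theta^{2/\kappa}=(H/H_c)^{1+2/\kappa}\frac{\log H}{\log(1/\sigma)},$$

and $\log H_c$ has the order of $\log(1/\sigma)$. So $\Theta$ tends to $0$ or $\infty$ with $H/H_c$. For $\kappa=0$ we have $\Theta=H$. Apply Theorems 4.1 and 4.2. $\square$

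**Remark 4.4** (Examples). By Lemma 3.3, $\kappa=0$ exactly when $\mathcal B\subseteq\mathcal W$. For a double integrator with control acting on the velocity, noise on the velocity gives $\kappa=0$. Noise on the position alone gives $\kappa=1$ and $H_c=(\sigma^2\log(1/\sigma))^{-1/3}$.

In general $\kappa$ is not the number of noiseless directions. Suppose $B=b$ is a vector, $W_0=ww^\top$, and the first $d$ of the vectors $w,b,Aw,Ab,\dots$ are independent. Then $W_0$ has a kernel of dimension $d-1$, while $\kappa=\lfloor d/2\rfloor$.

## 5 Nonlinear feedback under nondegenerate noise

In this section, $W=W_0\succ0$ is fixed and $x_0\sim N(m_0,\Gamma_0)$ with $\Gamma_0\succ0$. All limits are as $H\to\infty$. Theorem 4.2 rules out an advantage of order $H^{-1}$, and we now find the true order.

Let $p_h^\star$ be the density of the state at time $h$ under $K^\star$. Let $\nu=N(0,\Sigma)$ be the invariant law, identified with its density. Define

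$$\Lambda:=\lambda_{\max}(\Sigma^{-1}\Gamma_0),\qquad L:=\sum_{j\ge0}B^\top(F^\top)^jP^\star F^{j+1},$$

$$\psi:=\sum_{h\ge0}\Big(\frac{p_h^\star}\nu-1\Big),\qquad\Psi:=\int xx^\top\psi\,d\nu.$$

The matrix $L$ describes the terminal effect, and $\psi$ describes the initial transient. For a scalar system, $L\ne0$ whenever $AB\ne0$.

**Theorem 5.1.** *(i) If $\Lambda<2$, then*

$$H^4\big(C_H^{\rm lin}-C_H^{\rm st}\big)\longrightarrow\chi:=\int\big\|L\big(\psi(x)x-\Psi\Sigma^{-1}x\big)\big\|_{S^{-1}}^2\,\nu(dx)<\infty.$$

*Moreover, $\chi>0$ if and only if $L\ne0$ and the law of $x_0$ is not $\nu$.*

*(ii) If $\Lambda\ge2$ and $L\ne0$, then*

$$C_H^{\rm lin}-C_H^{\rm st}=H^{-3-\frac1{\Lambda-1}+o(1)}.$$

The proof expands the cost around the best linear policy. Let $K$ minimize the coercive polynomial $C_H$. Lemma 3.2 and $W\succ0$ give $\|K-K^\star\|\lesssim1/H$. We use the notation of Section 3.1 with this $K$. By (3.2),

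$$\|E_h\|\lesssim H^{-1}+\theta^{H-h}. \tag{5.1}$$

Let $p_h$ be the density of $y_h$, let $\Sigma_h:=\mathbb E[y_hy_h^\top]$, and let $\nu_K=N(0,\Sigma_K)$ be the invariant law under $K$. The gradient formula $\nabla C_H(K)=\frac2H\sum_hE_h\Sigma_h$ from [3, proof of Lemma 3.3] gives

$$\bar E:=\sum_hE_h=-\sum_hE_h(\Sigma_h-\Sigma_K)\Sigma_K^{-1}.$$

Since $\|\Sigma_h-\Sigma_K\|\lesssim\theta^h$, this is $O(1/H)$. On the other hand, (3.2) gives $\bar E=HE_K+L+O(1/H)$. Therefore

$$HE_h=-L+O(H^{-1}+H\theta^{H-h}),\qquad H\bar E\to L\Psi\Sigma^{-1}. \tag{5.2}$$

Set $r:=\log H$. The means and covariances of $y_h$ converge geometrically, so for large $H$,

$$|p_h(x)/\nu_K(x)-1|\le H^{-20}\qquad\text{if }h\ge r^2\text{ and }\|x\|\le r. \tag{5.3}$$

Finally, define

$$\bar p:=\sum_hp_h,\qquad b(x):=\sum_hp_h(x)E_hx,\qquad I_H:=\int_{\|x\|\le r}\frac{\|b(x)\|_{S^{-1}}^2}{\bar p(x)}\,dx.$$

The next lemma, proved in Appendix A, reduces the optimization over all stationary policies to this integral.

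**Lemma 5.2.** $H(C_H^{\rm lin}-C_H^{\rm st})=(1+o(1))I_H+O(H^{-10})$.

*Proof of Theorem 5.1.* The covariance of $y_h$ is

$$\Gamma_h=\Sigma_K+A_K^h(\Gamma_0-\Sigma_K)(A_K^\top)^h.$$

We have $A_K^h\Sigma_K(A_K^\top)^h\preceq\Sigma_K$, and $\Gamma_h\succeq W$ for $h\ge1$. Hence

$$cI\preceq\Gamma_h\preceq\big(\max\{1,\Lambda\}+o(1)\big)\Sigma_K. \tag{5.4}$$

(i) Identifying Gaussian laws with their densities, consider the map

$$(\mu,\Gamma,\Gamma')\mapsto x\,\frac{N(\mu,\Gamma)-N(0,\Gamma')}{\sqrt{N(0,\Gamma')}}\in L^2(dx).$$

It is continuously differentiable on $\{0\prec\Gamma\prec2\Gamma'\}$, because its derivatives are locally dominated by polynomials times Gaussian functions. It vanishes when $\mu=0$ and $\Gamma=\Gamma'$. By (5.4), our parameters stay in a compact subset of this convex domain. Hence $\|x(p_h-\nu_K)/\sqrt{\nu_K}\|_{L^2}\lesssim\theta^h$.

Write $b=\nu_K\bar Ex+\sum_h(p_h-\nu_K)E_hx$. By (5.2) and dominated convergence of the series,

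$$\frac{Hb}{\sqrt{\nu_K}}\longrightarrow\sqrt\nu\,L\big(\Psi\Sigma^{-1}x-\psi(x)x\big)\qquad\text{in }L^2(dx).$$

The function $\mathbf 1\{\|x\|\le r\}H\nu_K/\bar p$ is uniformly bounded by (5.3). It tends to $1$ pointwise, since $\|p_h-\nu_K\|_\infty\lesssim\theta^h$. Thus $H^3I_H\to\chi$, and Lemma 5.2 gives the limit.

Clearly $\chi=0$ if $L=0$ or $p_0^\star=\nu$. Conversely, suppose $\chi=0$ and $L\ne0$. The function $\psi$ is continuous, so $\psi(x)Lx$ is linear in $x$. Along each line through the origin on which $L$ does not vanish, $\psi$ then equals $\psi(0)$. So $\psi$ is constant, and it is zero because $\int\psi\,d\nu=0$. Applying the transition kernel to $\sum_{h\ge0}(p_h^\star-\nu)=0$ and subtracting gives $p_0^\star=\nu$.

(ii) Let $q:=\sum_{h<r^2}p_h$. By (5.2) and (5.3), on the ball $\|x\|\le r$ the function $\bar p$ is within a constant factor of $q+H\nu_K$, and

$$Hb=-q\,Lx+O\big(rq/H+r^3\nu_K\big). \tag{5.5}$$

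Fix $0<\gamma<1/(\Lambda-1)\le1$. By (5.4), $(1+\gamma)\Gamma_h^{-1}-\gamma\Sigma_K^{-1}\succeq cI$, so $\int p_h^{1+\gamma}\nu_K^{-\gamma}\lesssim1$. Also

$$\frac{q^2}{q+H\nu_K}\le H^{-\gamma}q^{1+\gamma}\nu_K^{-\gamma}.$$

Since $q$ has $O(r^2)$ terms, (5.5) gives $H^2I_H\le H^{-\gamma+o(1)}$.

Now fix $\gamma>1/(\Lambda-1)$. Choose $e$ with $e^\top\Sigma^{-1}e=1$ and $e^\top\Gamma_0^{-1}e=1/\Lambda$. On the unit ball centered at $\sqrt{2\gamma\Lambda\log H}\,e$, we have

$$p_0=H^{-\gamma+o(1)},\qquad\nu_K=H^{-\gamma\Lambda+o(1)}.$$

So $q\ge p_0\ge H\nu_K$ there. Since $L\ne0$, we have $\|Lx\|\ge c$ on at least half of this ball. On that part, (5.5) gives $H^2\|b\|^2/\bar p\gtrsim q\ge p_0$. Hence $H^2I_H\ge H^{-\gamma+o(1)}$.

Letting $\gamma$ approach $1/(\Lambda-1)$ from both sides and applying Lemma 5.2 completes the proof. $\square$

## 6 Conclusion

Whether the $O(H^{-1})$ loss of stationary linear policies is due to stationarity or to linearity depends on the noise. When the control can write to directions with little noise, a stationary policy can keep a clock up to a horizon of order $(\sigma^2\log(1/\sigma))^{-\kappa/(\kappa+2)}$, and no longer. Under nondegenerate Gaussian noise, nonlinear feedback gives only a higher-order improvement, which supports the policy class used in [3].

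We have not determined the fraction of the loss that can be recovered when $H$ is comparable to $H_c$. Our clock also uses the model, and it remains open whether policy-gradient methods over a nonlinear class can find one.

## References

[1] A. C. Antoulas. New results on the algebraic theory of linear systems: The solution of the cover problems. *Linear Algebra and its Applications*, 50:1–43, 1983.

[2] D. P. Bertsekas. *Dynamic Programming and Optimal Control*, volume 1. Athena Scientific, 4th edition, 2017.

[3] Z. Chen and A. Hu. Simple policies for long horizons: Policy gradient in finite-horizon LQ control. Preprint.

[4] B. Deverett, R. Faulkner, M. Fortunato, G. Wayne, and J. Z. Leibo. Interval timing in deep reinforcement learning agents. arXiv:1905.13469, 2019.

[5] E. Emre, L. M. Silverman, and K. Glover. Generalized dynamic covers for linear systems with applications to deterministic identification and realization problems. *IEEE Transactions on Automatic Control*, 22:26–35, 1977.

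[6] P. Grover, S. Y. Park, and A. Sahai. The finite-dimensional Witsenhausen counterexample. arXiv:1003.0514, 2010.

[7] W. W. Hager and L. L. Horowitz. Convergence and stability properties of the discrete Riccati operator equation and the associated optimal control and filtering problems. *SIAM Journal on Control and Optimization*, 14(2):295–312, 1976.

[8] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Birkhäuser, 2011.

[9] H. Kimura. Geometric structure of observers for linear feedback control laws. *IEEE Transactions on Automatic Control*, 22, 1977.

[10] D. L. Kleinman, T. Fortmann, and M. Athans. On the design of linear systems with piecewise-constant feedback gains. *IEEE Transactions on Automatic Control*, 13, 1968.

[11] G. M. Lipsa and N. C. Martins. Optimal memoryless control in Gaussian noise: A simple counterexample. *Automatica*, 47, 2011.

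[12] S. Mitter and A. Sahai. Information and control: Witsenhausen revisited. In *Learning, Control and Hybrid Systems*. Springer, 1999.

[13] F. Pardo, A. Tavakoli, V. Levdik, and P. Kormushev. Time limits in reinforcement learning. arXiv:1712.00378, 2017.

[14] Y. Polyanskiy and Y. Wu. Dissipation of information in channels with input constraints. arXiv:1405.3629, 2014.

[15] A. D. Robu, C. Salge, C. L. Nehaniv, and D. Polani. Measuring time with minimal clocks. arXiv:1906.07564, 2019.

[16] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217, 1951.

[17] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6(1):131–147, 1968.

[18] W. M. Wonham and A. S. Morse. Feedback invariants of linear multivariable systems. *Automatica*, 8, 1972.

## A Proof of Lemma 5.2

We use the following form of Harris' theorem [8]. Suppose a Markov kernel $\mathsf P$ and a function $V\ge0$ satisfy $\mathsf PV\le\gamma V+c_0$ with $\gamma<1$. Suppose also that $\mathsf P(x,\cdot)\ge\alpha_0\nu_0$ on $\{V\le R_0\}$, where $\alpha_0>0$, $\nu_0$ is a probability measure and $R_0>2c_0/(1-\gamma)$. Then $\mathsf P$ has an invariant law $\nu_\infty$, and

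$$\|\mathsf P^j(x,\cdot)-\nu_\infty\|_{\rm TV}\lesssim\theta^j(1+V(x)),$$

with constants depending only on $\gamma,c_0,\alpha_0,R_0$.

Consider a stationary policy $\pi(x)=-Kx+v(x)$ with $\mathcal E\lesssim1$. By (3.1), (3.3) and (5.1), this includes every policy with $G_K\ge0$. All $o(\cdot)$ terms below are uniform over such policies. Let $\mu_h$ be the law of $x_h$, identified with its density, and set

$$\delta:=H^{-1/8},\qquad n:=\lfloor\sqrt H\rfloor,\qquad\mathcal E_+:=\mathcal E+H^{-10},$$

$$D:=\{x:\|v(x)\|>\delta\text{ or }\|x\|>r\},\qquad f:=v\,\mathbf 1_{D^c}.$$

**Step 1: large deviations from the linear policy.** By Markov's inequality, (3.1) and the Gaussian tails of $y_h$,

$$N:=\sum_h\mu_h(D)\le\frac{\mathcal E}{\delta^2}+\sum_h\big[\mathbb P(\|\xi_h\|>1)+\mathbb P(\|y_h\|>r-1)\big]\lesssim H^{1/4}\mathcal E_+.$$

Some window $[t,t+2n]\subseteq[0,H/2]$ therefore satisfies $\sum_{h=t}^{t+2n}\mu_h(D)\lesssim N/\sqrt H$.

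Let $\mathsf P_f(x,\cdot):=N(A_Kx+Bf(x),W)$. This kernel agrees with the closed-loop kernel outside $D$. Coupling the two chains until the first visit to $D$ gives

$$\|\mu_{t+j}-\mu_t\mathsf P_f^j\|_{\rm TV}\lesssim N/\sqrt H,\qquad j\le2n.$$

Harris' theorem applies to $\mathsf P_f$ with $V(x)=x^\top P_Kx$ and uniform constants. Indeed, $\|f\|\le1$ gives the drift condition, and $W\succ0$ gives minorization on bounded sets. Since $\mathbb EV(x_t)\lesssim1$, we obtain, for $h=t+2n$,

$$\|\mu_h-\mu_{h-j}\|_{\rm TV}\lesssim N/\sqrt H+\theta^n,\qquad0\le j\le n.$$

The policy is stationary, so the left side is nonincreasing in $h$. The bound thus holds for all $h\ge H/2$. Evaluating on $D$ and averaging over $j$ gives

$$\mu_h(D)\lesssim H^{-1/4}\mathcal E_+,\qquad H/2\le h<H. \tag{A.1}$$

By the Cauchy–Schwarz inequality and the tails of $y_h$,

$$\mathbb E\big[\|v_h\|\|y_h\|\mathbf 1_D(x_h)\big]\le\big(\mathbb E\|v_h\|^2\big)^{1/2}\big(r\sqrt{\mu_h(D)}+H^{-20}\big).$$

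For $h<H/2$, use $\|E_h\|\lesssim1/H$. For the remaining $h$, use (A.1) and $\sum_h\|E_h\|\lesssim1$. This yields

$$\sum_h\|E_h\|\,\mathbb E\big[\|v_h\|\|y_h\|\mathbf 1_D(x_h)\big]\lesssim\frac rH\sqrt{\mathcal EN}+rH^{-1/8}\mathcal E_+=o(\mathcal E_+). \tag{A.2}$$

**Step 2: small deviations from the linear policy.** Let $d_h:=\|\sqrt{\mu_h}-\sqrt{p_h}\|_{L^2}$, so that $d_0=0$. Given $(y_{h-1},\xi_h)$, both $x_h$ and $y_h$ are Gaussian with covariance $W$, and their means differ by $\xi_h$. Joint convexity of the squared Hellinger distance gives $d_h^2\lesssim\mathbb E\|\xi_h\|^2$. Hence $\sum_hd_h^2\lesssim\mathcal E$.

Define $a_h^2:=\int\|f\|_S^2\,\mu_h$ and $\bar a_h^2:=\int\|f\|_S^2\,p_h$. The triangle inequality gives

$$|a_h-\bar a_h|\lesssim\|f\|_\infty d_h\le\delta d_h. \tag{A.3}$$

It follows that

$$\sum_h(a_h^2+\bar a_h^2)\lesssim\mathcal E,\qquad\sum_h|a_h^2-\bar a_h^2|\lesssim\delta\mathcal E. \tag{A.4}$$

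The function $f$ vanishes outside the ball of radius $r$. So (5.3) and (A.4) give

$$\bar a_h^2\lesssim\mathcal E/H,\qquad H/2\le h<H. \tag{A.5}$$

Combining (5.1) with (A.3)–(A.5) yields $\sum_h\|E_h\|(a_h+\bar a_h)\lesssim\delta\sqrt{\mathcal E}$.

Now write $y_h=x_h-\xi_h$, and factor $\mu_h-p_h$ as a difference of squares. This gives

$$\Big|\mathbb E[f(x_h)^\top E_hy_h]-\int f^\top E_hx\,p_h\Big|\lesssim\|E_h\|\Big(a_h\big(\mathbb E\|\xi_h\|^2\big)^{1/2}+rd_h(a_h+\bar a_h)\Big).$$

The sum over $h$ is $\lesssim r\delta\mathcal E$. Together with (A.2),

$$\sum_h\mathbb E[v_h^\top E_hy_h]=\int f^\top b+o(\mathcal E_+). \tag{A.6}$$

**Step 3: upper bound on the saving.** Apply (2.1) to the noiseless system with state $\xi_h$, control $v_h-K\xi_h$ and zero initial state. Pathwise,

$$\mathcal Q(v)=\sum_h\|v_h+(K_h^\star-K)\xi_h\|_{S_h^\star}^2. \tag{A.7}$$

For $h<H-n$, we have $K_h^\star-K=o(1)$ and $S_h^\star=S+o(1)$ uniformly. By (3.1), these terms have total expectation $\sum_{h<H-n}\mathbb E\|v_h\|_S^2+o(\mathcal E)$. Dropping the other terms and using (A.4) and (A.5), we get

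$$\mathbb E\,\mathcal Q(v)\ge\int\|f\|_S^2\,\bar p-o(\mathcal E).$$

Since $\mathcal E\lesssim\mathbb E\,\mathcal Q(v)$, the $o(\mathcal E)$ errors here and in (A.6) can be absorbed into $\mathbb E\,\mathcal Q(v)$. Then (3.3) gives

$$G_K\le2\int f^\top b-(1-o(1))\int\|f\|_S^2\,\bar p+H^{-10}.$$

Maximizing pointwise in $f$ on the ball of radius $r$ shows that $G_K\le(1+o(1))I_H+H^{-10}$.

**Step 4: a matching policy.** Take

$$v(x):=\mathbf 1\{\|x\|\le r\}\,S^{-1}b(x)/\bar p(x).$$

By (5.1) and (5.3), $\|v\|_\infty\lesssim r/H$. Thus $f=v$, $\mathcal E\lesssim1$, and

$$\int f^\top b=\int\|f\|_S^2\,\bar p=I_H.$$

By (A.4), $\mathcal E\lesssim I_H$. By (A.3) and (A.5), $a_h^2\lesssim\mathcal E/H$ for $h\ge H/2$. Stability then gives $\mathbb E\|\xi_h\|^2\lesssim\mathcal E/H$ for $h\ge H-n$. So the last $n$ terms of (A.7) have total expectation $o(\mathcal E)$, and $\mathbb E\,\mathcal Q(v)=(1+o(1))I_H$.

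By (3.3) and (A.6), $G_K\ge(1-o(1))I_H-H^{-10}$. The supremum of $G_K$ over stationary policies is $H(C_H^{\rm lin}-C_H^{\rm st})$, so the lemma follows. $\square$
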